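\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{An Elementary Proof of Parity and Oscillation for the\\
Cubic Spline Eigenbasis on Equally Spaced Knots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the projected kernel matrix of the cubic smoothing spline on $n\ge3$
equally spaced knots. We give a short proof that it is positive semidefinite
with nullity $2$ and simple positive eigenvalues, and that its $k$th
eigenvector, in decreasing order of the positive eigenvalues, changes sign
exactly $k+1$ times and has parity $(-1)^{k+1}$. Earlier proofs rest on the
theory of oscillatory matrices. The present proof varies two corner entries of
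a reduced problem until its eigenvectors become sine vectors, and a convexity
argument shows that no sign change is gained or lost on the way. It uses
neither total positivity nor variation-diminishing inequalities.
\end{abstract}

\noindent\textbf{Keywords:} Demmler--Reinsch basis; sign changes; parity of
eigenvectors; discrete convexity; spline smoothing.

\section{Introduction}

The functions $\sin kx$ on $[0,\pi]$ are the model for Sturm--Liouville
oscillation. Each has one more interior zero than the one before it, and they
are alternately even and odd about the midpoint. The Demmler--Reinsch basis
\cite{DR75} of natural cubic splines behaves in the same way when the knots are
equally spaced. In this article we prove this by connecting the eigenvectors
behind that basis to sampled sine functions. The eigenvectors are those of the
following matrix.

\begin{definition}\label{def:Omega}
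Fix $n\ge3$. Let $X$ be the $n\times2$ matrix with columns $(1,\dots,1)^\top$
and $(1,\dots,n)^\top$, and put
\[
\Phi=\bigl[\,|i-j|^3\,\bigr]_{n\times n},\qquad
Q=I-X(X^\top X)^{-1}X^\top,\qquad
\Omega=Q\Phi Q .
\]
\end{definition}

Theorem~\ref{thm:main} below is the main theorem of Huang, Lin, Tzeng and Yuan
\cite[Theorem~3.9]{HLTY}, in full. It identifies the kernel of $\Omega$, shows
that the other eigenvalues are positive and simple, and gives the parity and
the exact number of sign changes of their eigenvectors.
Corollary~\ref{cor:spline} recovers the corresponding results of \cite{HLTY}
for the spline functions. Our contribution is the proof.

Simplicity and the sign count go back to Demmler and Reinsch \cite{DR75}, who
also allow unequally spaced knots; we do not treat that case. The parity
statement was added in \cite{HLTY}. Both papers use the Gantmacher--Krein
spectral theorem for oscillatory matrices \cite{GK02}. The proof in \cite{HLTY}
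also needs criteria for total nonnegativity and oscillation, bidiagonal
factorizations, and several variation-diminishing inequalities. Here all of
these are replaced by one convexity argument (Lemma~\ref{lem:key}) and the
continuity of eigenvectors. Only basic linear algebra and calculus are assumed.

Several of the ideas have earlier sources. The reduction in
Lemma~\ref{lem:reduce} is that of \cite{DR75,HLTY}, and we prove it again. The
convexity argument is a discrete relative of a lemma of Leighton and Nehari
\cite[Lemma~2.1]{LN58} on fourth-order differential equations; see \cite{HP85}
for fourth-order difference equations, and \cite{BB18} for a use of that lemma
to prove that eigenvalues of beams are simple. Carrying a nodal count along a
continuous family is a classical device, used for example in \cite{Ra71}.
Treating a second-difference penalty as a low-rank perturbation of a matrix
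diagonalized by sines is familiar from the Hodrick--Prescott filter
\cite{CM17}. The reflection argument for parity is standard \cite{CB76}.

\section{Preliminaries}

This section collects three elementary facts, on sign changes, sine vectors and
continuity. Write $m=n-2$. Vectors in $\mathbb R^m$ are indexed by $1,\dots,m$.
From now on vectors in $\mathbb R^n$ are indexed by $0,\dots,m+1$, which does
not alter the formula for $\Phi$.

\begin{definition}
Let $Z$ be the matrix that reverses the order of coordinates. We call $u$
\emph{even} if $Zu=u$ and \emph{odd} if $Zu=-u$. Let $S^-(u)$ and $S^+(u)$ be
the least and the greatest number of sign changes obtainable by giving signs to
the zero entries of $u$. We call $u$ \emph{regular} if its first and last
entries are nonzero and $u_{i-1}u_{i+1}<0$ at every zero entry $u_i$.
\end{definition}

\begin{lemma}\label{lem:stable}
If $u$ is regular, then $S^-(u)$ and $S^+(u)$ have a common value $S(u)$, and
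$S^-(v)=S^+(v)=S(u)$ for all $v$ sufficiently close to $u$.
\end{lemma}

\begin{proof}
The nonzero entries of $u$ keep their signs under a small perturbation. A zero
entry lies between entries of opposite signs, so these three entries show
exactly one sign change, whichever sign the middle one receives.
\end{proof}

Let $L$ be the $m\times m$ tridiagonal matrix with $-2$ on the diagonal and $1$
on the two adjacent diagonals. For $k=1,\dots,m$, put
\[
\theta_k=\frac{k\pi}{m+1},\qquad
s_k=(\sin\theta_k,\sin2\theta_k,\dots,\sin m\theta_k)^\top,\qquad
\mu_k=2-2\cos\theta_k ,
\]
so that $0<\mu_1<\dots<\mu_m<4$.

\begin{lemma}\label{lem:sine}
We have $Ls_k=-\mu_ks_k$, and $s_k$ is regular with $S(s_k)=k-1$.
\end{lemma}

\begin{proof}
Write $\theta=\theta_k$. The first claim follows from
$\sin(i-1)\theta+\sin(i+1)\theta=2\cos\theta\sin i\theta$ and
$\sin(m+1)\theta=0$. The angles $\theta,2\theta,\dots,m\theta=k\pi-\theta$
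increase in steps smaller than $\pi$. They therefore visit each of the
intervals $(0,\pi),\dots,((k-1)\pi,k\pi)$, starting in the first and ending in
the last. If $\sin i\theta=0$, the two neighboring entries have product
$-\sin^2\theta<0$.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $A_t$, $0\le t\le1$, be a continuous family of real $m\times m$ matrices
with distinct real eigenvalues $\lambda_1(t)>\dots>\lambda_m(t)$. Near any
$t_0$, an eigenvector for $\lambda_k(t)$ can be chosen continuously in $t$.
\end{lemma}

\begin{proof}
The $\lambda_j(t)$ are continuous, being the ordered roots of the
characteristic polynomial. Let $v$ be an eigenvector of $A_{t_0}$ for
$\lambda_k(t_0)$. The vector $\prod_{j\ne k}(A_t-\lambda_j(t)I)\,v$ is
continuous in $t$ and nonzero at $t_0$, and $A_t-\lambda_k(t)I$ annihilates it
by the Cayley--Hamilton theorem.
\end{proof}

\section{Main Theorem}

\begin{definition}
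Let $D$ be the $n\times m$ matrix given by $D\eta=(\eta_1,\,L\eta,\,\eta_m)$.
Equivalently, $(D^\top\psi)_i=\psi_{i-1}-2\psi_i+\psi_{i+1}$ for $1\le i\le m$.
With $e_1,\dots,e_m$ the standard basis of $\mathbb R^m$ and $0\le t\le1$, put
\[
M=12I+2L,\qquad
T_t=L^2+t\,(e_1e_1^\top+e_me_m^\top),\qquad
A_t=T_t^{-1}M .
\]
\end{definition}

Note that $T_1=D^\top D$. The eigenvalues of $L$ lie in $(-4,0)$, so $M$ and
$T_t$ are positive definite. Thus $A_t$ is similar to the symmetric positive
definite matrix $M^{1/2}T_t^{-1}M^{1/2}$, and is diagonalizable with positive
eigenvalues.

\begin{lemma}\label{lem:reduce}
The columns of $X$ and $D$ together form a basis of $\mathbb R^n$, and
\[
\Omega X=0,\qquad \Omega D=DA_1 .
\]
\end{lemma}

\begin{proof}
We have $D^\top X=0$, and $D$ has rank $n-2$ because $L$ is invertible. So the
columns of $D$ are a basis of the orthogonal complement of the columns of $X$,
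and $Q=DT_1^{-1}D^\top$. Hence $\Omega X=0$ and
$\Omega D=Q\Phi D=DT_1^{-1}(D^\top\Phi D)$. With $r=|i-j|$, the $(i,j)$ entry
of $D^\top\Phi D$ is
\[
|r-2|^3-4|r-1|^3+6r^3-4(r+1)^3+(r+2)^3 .
\]
This is $8$ for $r=0$ and $2$ for $r=1$. For $r\ge2$ it is the fourth
difference of a cubic, which is $0$. Therefore $D^\top\Phi D=M$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:key}
If $0<t\le1$ and $\eta\in\mathbb R^m$ is an eigenvector of $A_t$, then $D\eta$
is regular. In particular, $\eta_1\ne0$.
\end{lemma}

\begin{proof}
Let $\lambda>0$ be the eigenvalue, and put
$\psi=(t\eta_1,\,L\eta,\,t\eta_m)$. Entry by entry, $\psi$ has the same signs
as $D\eta$, so it suffices to show that $\psi$ is regular. Extend $\eta$ by a
zero at each end, so that
\begin{equation}\label{eq:bc}
\eta_0=\eta_{m+1}=0,\qquad \psi_0=t\eta_1,\qquad \psi_{m+1}=t\eta_m .
\end{equation}
Since $D^\top\psi=T_t\eta=\lambda^{-1}(12\eta+2L\eta)$, we have for
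$1\le i\le m$
\begin{align}
\eta_{i-1}-2\eta_i+\eta_{i+1}&=\psi_i,\label{eq:eta}\\
\psi_{i-1}-2\psi_i+\psi_{i+1}&=\lambda^{-1}(12\eta_i+2\psi_i).\label{eq:psi}
\end{align}

We claim that a solution of \eqref{eq:bc}--\eqref{eq:psi} with $\eta\ne0$ has
no index $i\in\{0,\dots,m\}$ at which
\begin{equation}\label{eq:up}
0\le\eta_i\le\eta_{i+1}\qquad\text{and}\qquad 0\le\psi_i\le\psi_{i+1}.
\end{equation}
Indeed, if \eqref{eq:up} holds at some $i<m$, then both second differences at
$i+1$ are nonnegative by \eqref{eq:eta} and \eqref{eq:psi}, so \eqref{eq:up}
holds at $i+1$. By induction it holds at $m$. There \eqref{eq:bc} forces first
$\eta_m=\eta_{m+1}=0$ and then $\psi_m=\psi_{m+1}=0$. Solving \eqref{eq:eta}
and \eqref{eq:psi} backwards gives $\eta=0$, which proves the claim.

The system \eqref{eq:bc}--\eqref{eq:psi} is preserved when both sequences are
negated, and when both are reversed. We use these symmetries to exclude the two
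ways in which regularity could fail.

\smallskip\noindent\textit{A zero at an end.}
After reversing if necessary, $\psi_0=0$, and so $\eta_0=\eta_1=0$. After
negating if necessary, $\psi_1\ge0$. Then \eqref{eq:up} holds at $0$, a
contradiction.

\smallskip\noindent\textit{An interior zero $\psi_i=0$ with
$\psi_{i-1}\psi_{i+1}\ge0$.}
After negating if necessary, $\psi_{i-1},\psi_{i+1}\ge0$, and \eqref{eq:psi}
gives $\eta_i\ge0$. By \eqref{eq:eta}, $\eta_i$ is the average of its two
neighbors. After reversing if necessary, $\eta_{i+1}\ge\eta_i$. Then
\eqref{eq:up} holds at $i$, again a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
For every $n\ge3$, the eigenvalues of the symmetric matrix $\Omega$ satisfy
\[
\lambda_1>\dots>\lambda_{n-2}>0=\lambda_{n-1}=\lambda_n .
\]
In particular, $\Omega$ is positive semidefinite of nullity $2$. For
$k=1,\dots,n-2$, let $\psi^{(k)}$ be an eigenvector for $\lambda_k$. Then:
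\begin{enumerate}
\item $(1,\dots,1)^\top$ and $(1,\dots,n)^\top$ form a basis of $\ker\Omega$;
\item $\psi^{(k)}$ is even for odd $k$, and odd for even $k$;
\item $\psi^{(k)}$ is regular, and $S^-(\psi^{(k)})=S^+(\psi^{(k)})=k+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sine}, $A_0=L^{-2}(12I+2L)$ has the eigenvectors $s_k$, with
eigenvalues $(12-2\mu_k)/\mu_k^2$. These decrease strictly in $k$. For $t>0$,
an eigenspace of $A_t$ of dimension at least $2$ would contain a nonzero vector
with $\eta_1=0$, contrary to Lemma~\ref{lem:key}. As $A_t$ is diagonalizable,
it has $m$ distinct positive eigenvalues for every $t\in[0,1]$. Taking $t=1$ and
applying Lemma~\ref{lem:reduce}, we obtain the assertion on the eigenvalues of
$\Omega$ and statement~(1).

\smallskip\noindent\textit{Statement (3).}
Let $\eta(t)$ be an eigenvector for the $k$th largest eigenvalue of $A_t$. It
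is unique up to a nonzero factor, which affects neither regularity nor the
number of sign changes. At $t=0$ we may take
\[
D\eta(0)=Ds_k=(\sin\theta_k,\ -\mu_ks_k,\ \sin m\theta_k).
\]
The middle block is regular with $k-1$ sign changes, and each end entry is
opposite in sign to its neighbor. So $D\eta(0)$ is regular with $k+1$ sign
changes. For $t>0$, the vector $D\eta(t)$ is regular by Lemma~\ref{lem:key}.
By Lemmas~\ref{lem:stable} and~\ref{lem:cont}, the integer $S(D\eta(t))$ is
locally constant on $[0,1]$, so it equals $k+1$ throughout. By
Lemma~\ref{lem:reduce}, $\psi^{(k)}$ is a nonzero multiple of $D\eta(1)$.

\smallskip\noindent\textit{Statement (2).}
The reversal $Z$ commutes with $\Phi$. It is orthogonal and preserves the
column space of $X$, so it also commutes with $Q$, and hence with $\Omega$.
Since $\lambda_k$ is simple, $Z\psi^{(k)}=\pm\psi^{(k)}$. By statement~(3), the
product of the two end entries of $\psi^{(k)}$ has sign $(-1)^{k+1}$. Therefore
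$Z\psi^{(k)}=(-1)^{k+1}\psi^{(k)}$.
\end{proof}

\section{Parity and Zeros of the Spline Eigenbasis Functions}

The proof of the main theorem is complete. We add the passage to the spline
functions, following the parity and Rolle arguments of
\cite[Sections~4 and~5]{HLTY}.

Place the knots at $0,\dots,m+1$ and fix $k\in\{1,\dots,m\}$. Write
$\psi=\psi^{(k)}=D\eta$, where $A_1\eta=\lambda_k\eta$. Put
\[
g(x)=\lambda_k^{-1}\sum_{j=0}^{m+1}\psi_j|x-j|^3,\qquad f=g-\ell,
\]
where $\ell$ is the least-squares line fitted to $g$ at the knots. Up to
normalization and an affine change of variable, $f$ is the basis function
$f_{k+2}$ of \cite{HLTY}. Its vector of knot values is
$\lambda_k^{-1}Q\Phi\psi=\psi$.

\begin{corollary}\label{cor:spline}
We have $f(m+1-x)=(-1)^{k+1}f(x)$. On $[0,m+1]$ the function $f$ has exactly
$k+1$ zeros, all of them interior and simple.
\end{corollary}

\begin{proof}
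By Theorem~\ref{thm:main}(2), the reflection $x\mapsto m+1-x$ multiplies $g$ by
$(-1)^{k+1}$. It permutes the knots, so it does the same to $\ell$ and to $f$.

Next we show that $\eta$ is regular with $S(\eta)=k-1$. In the setting of
Lemma~\ref{lem:key}, for any $0<t\le1$, we already know that
$\eta_1\eta_m\ne0$. Suppose that $\eta_i=0$ with $1<i<m$ and, after negating if
necessary, that $\eta_{i-1},\eta_{i+1}\ge0$. Then \eqref{eq:eta} gives
$\psi_i\ge0$, and \eqref{eq:psi} gives $\psi_{i-1}+\psi_{i+1}\ge2\psi_i$. After
reversing if necessary, \eqref{eq:up} holds at $i$, which is impossible. So the
eigenvectors $\eta(t)$ are themselves regular, and continuity gives
$S(\eta(1))=S(s_k)=k-1$ as before.

Return to $t=1$. The function $f''(x)=6\lambda_k^{-1}\sum_j(D\eta)_j|x-j|$ is
continuous, and linear between consecutive knots. The second difference of
$j\mapsto|i-j|$ is $2$ at $j=i$ and $0$ elsewhere, so
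$f''(i)=12\eta_i/\lambda_k$ for $0\le i\le m+1$, where $\eta_0=\eta_{m+1}=0$.
Hence $f''$ has exactly $k-1$ zeros in $(0,m+1)$.

By Theorem~\ref{thm:main}(3) and the intermediate value theorem, $f$ is nonzero
at both endpoints and has at least $k+1$ zeros between them. If it had a further
zero, or if one of these were also a zero of $f'$, then Rolle's theorem would
give $k+1$ distinct zeros of $f'$ in $(0,m+1)$. A second application would give
$k$ zeros of $f''$ there, a contradiction.
\end{proof}

\end{document}
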